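# Spurious equilibria of basis-independent subspace flows that preserve Ritz vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a real symmetric $n\times n$ matrix with simple spectrum, and let $2\le p\le n-1$. We consider basis-independent flows of $n\times p$ matrices $Y$ that preserve orthonormality and induce a flow on the Grassmann manifold. If such a flow preserves the set of orthonormal $Y$ with $Y^TAY$ diagonal, then the induced flow has at least $\kappa(n,p)$ equilibria. This explicit number is asymptotic to $n^{2p-1}/(2p-1)!!$ for fixed $p$ and equals $n^{(1+o(1))n}$ for $n=2p$, whereas only $\binom np$ equilibria are eigenspaces. The bound is attained by a smooth flow that finds the principal components from almost every initial condition.

**Key words.** Principal component analysis, continuous-time matrix flows, Grassmann manifold, Ritz vectors, spurious equilibria, Morse–Bott functions.

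## 1 Introduction

A flow on $n\times p$ matrices performs principal component analysis (PCA) for a symmetric matrix $A$ when the columns of its solutions generically tend to eigenvectors for the $p$ largest eigenvalues. The classical matrix flows in this area go back to Oja [Oja89] and Brockett [Bro91]; see [YHS01] for their global convergence.

Absil [Abs04] splits PCA into three goals: the span of $Y$ should become the rightmost eigenspace, $Y$ should become orthonormal, and $Y^TAY$ should become diagonal with ordered entries. He writes

$$\dot Y=W+Y(Y^TY)^{-1}S+Y(Y^TY)^{-1}\Omega,\qquad Y^TW=0,\quad S^T=S,\quad \Omega^T=-\Omega, \tag{1}$$

and assigns one term to each goal:

$$W=(I-Y(Y^TY)^{-1}Y^T)AY,\qquad S=I-Y^TY,\qquad \Omega=[Y^TAY,N], \tag{2}$$

with $N=\operatorname{diag}(p,\dots,1)$. The first two goals are handled by autonomous flows on quotient spaces, so neither is lost once reached. This method was developed further in [ALM07, ASM08]. In [Abs04, §2] it is remarked, with a brief geometric explanation, that the third goal cannot be made independent of the other two.

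That remark is not a formal statement. We give it a precise form by asking that an orthonormal $Y$ with $Y^TAY$ diagonal, called a *Ritz basis*, remain a Ritz basis along the flow. We allow $W$ to be redesigned together with $\Omega$. Such a flow would be a continuous-time counterpart of subspace iteration with a Rayleigh–Ritz step.

The closest earlier work concerns isospectral flows with a prescribed zero pattern. Driessel and Gerisch [DG06] construct such flows by quasi-projection, and report a nondiagonal equilibrium found by Shader. Ayzenberg and Sorokin [AS22] prove that a Morse–Smale flow whose only closed orbits are the diagonal matrices exists exactly for staircase patterns, up to permutation. When $p=n-1$, Ritz bases correspond to the arrow matrices of Ayzenberg and Buchstaber [AB18], and this obstruction applies for $p\ge3$. These works do not determine the least possible number of equilibria. Their hypotheses also differ from ours: we assume a symmetry and an induced subspace flow, but no hyperbolicity.

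Here we determine that least number for simple spectrum and all $2\le p\le n-1$. Among basis-independent flows that preserve orthonormality and induce a subspace flow, preserving Ritz bases is compatible with PCA, and the least number of equilibrium subspaces is an explicit integer $\kappa(n,p)$. For example,

$$\kappa(n,2)=\binom n2+2\binom n3,\qquad \kappa(n,3)=\binom n3+8\binom n4+8\binom n5 .$$

For $n=2p$, the flow (1)–(2) has fewer than $2^n$ equilibrium subspaces, while $\kappa(n,p)=n^{(1+o(1))n}$. If the subspace trajectories converge, the lower bound holds even when Ritz bases merely return, uniformly, to within a fixed tolerance of diagonal form.

Section 2 defines and counts the subspaces that will be forced to be equilibria. The lower bound is proved in Section 3. A flow with no other equilibrium subspaces is built in Section 4 and turned into a PCA flow in Section 5. Theorem 5.3 collects the results.

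## 2 Admissible flows and pinned subspaces

Throughout, $A$ has eigenvalues $\lambda_1>\dots>\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$, and $2\le p\le n-1$. Put $V=[v_1|\cdots|v_p]$ and $g=\min_i(\lambda_i-\lambda_{i+1})$. Entries of $n\times n$ matrices refer to the basis $(v_i)$. Norms and inner products of matrices are those of Frobenius, except for the spectral norm $\|\cdot\|_2$.

For an index set $T$, let $E_T=\operatorname{span}\{v_i:i\in T\}$, and let $\gamma_T$ be $-1$ on $E_T$ and $1$ on $E_T^\perp$. The $\gamma_T$ form the group $\Gamma$ of orthogonal matrices that commute with $A$.

Let $\mathrm{St}$ be the set of orthonormal $n\times p$ matrices. For $Y\in\mathrm{St}$ with span $U\in\mathrm{Grass}(p,n)$, write

$$P=YY^T,\qquad \Pi=I-P,\qquad B=B(Y)=Y^TAY,\qquad R=\Pi AY .$$

The eigenvalues of $B$ are the *Ritz values* of $U$. The images under $Y$ of the eigenspaces of $B$ are the *Ritz spaces*. Let $\mathcal R=\{Y\in\mathrm{St}:B\text{ is diagonal}\}$.

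**Definition 2.1** *Let $F$ be a locally Lipschitz vector field on the full-rank $n\times p$ matrices, with solutions $\varphi_tY$ defined for all $t\ge0$. It is* admissible *if*

*(A1) $\operatorname{span}(\varphi_tY)$ depends only on $t$ and $\operatorname{span}(Y)$;*

*(A2) $\varphi_t(\mathrm{St})\subseteq\mathrm{St}$;*

*(A3) $F(\gamma Y)=\gamma F(Y)$ for all $\gamma\in\Gamma$.*

*With $\operatorname{off}$ denoting the off-diagonal part, its* defect *is*

$$\delta_F(t)=\max_{Y\in\mathcal R}\|\operatorname{off}B(\varphi_tY)\|_2 .$$

Thus $F$ preserves Ritz bases exactly when $\delta_F\equiv0$. Condition (A3) expresses basis independence: it holds if and only if $F=F_A$ belongs to a family with $F_{QAQ^T}(QY)=QF_A(Y)$ for all $Q\in O_n$. The flow (1)–(2) is admissible.

A smooth $\Gamma$-equivariant field on $\mathrm{St}$ that induces a subspace flow extends to an admissible field. To see this, write

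$$Y=\hat Y\Theta^{1/2},\qquad \Theta=Y^TY,\qquad\text{and impose}\qquad \dot\Theta=2(I-\Theta), \tag{3}$$

while $\hat Y\in\mathrm{St}$ follows the given field. The extension has $S=I-Y^TY$, as in (2).

We recall a classical fact; see e.g. [Gol73]. If $H$ is a hyperplane of $E_T$ with unit normal $z\in E_T$, its Ritz values are the roots of

$$\sum_{i\in T}z_i^2\prod_{k\in T\setminus\{i\}}(x-\lambda_k). \tag{4}$$

They avoid $\{\lambda_i:i\in T\}$ if and only if $z_i\ne0$ for all $i\in T$, and then they strictly interlace these eigenvalues. By Lagrange interpolation, each strictly interlacing list belongs to exactly $2^{|T|-1}$ hyperplanes, which form one $\Gamma$-orbit.

**Definition 2.2** *A subspace $U\in\mathrm{Grass}(p,n)$ is* pinned *if*

$$U=E_J\oplus H_1\oplus\dots\oplus H_r,\qquad r\ge0, \tag{5}$$

*where $J,T_1,\dots,T_r$ are disjoint, $|T_a|\ge2$, and $H_a$ is a hyperplane of $E_{T_a}$ whose Ritz values all lie in $\{\lambda_j:j\in J\}$.*

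Let $J_a\subseteq J$ index the Ritz values of $H_a$. It consists of one index between each two consecutive elements of $T_a$. We call $J$, together with the pairs $(T_a,J_a)$, the *configuration* of $U$. Each configuration belongs to $2^{p-|J|}$ pinned subspaces. The eigenspaces of $A$ are the case $r=0$.

Any subspace of the form (5) in which each normal has full support in $T_a$ determines $J$ and the $T_a$. Indeed, $J=\{j:v_j\in U\}$, and for $i\ne k$ one has $P_{ik}\neq0$ exactly when $i$ and $k$ lie in a common $T_a$.

**Lemma 2.3** *The number of pinned subspaces is*

$$\kappa(n,p)=\sum_{\substack{m_1,\dots,m_n\ge0\\ m_1+\dots+m_n=p}}\ \prod_{j:\,m_j>0}2^{m_j-1}(m_j-1)!\binom{j-1-\sum_{i<j}m_i}{m_j-1}\binom{n-j-\sum_{i>j}m_i}{m_j-1}, \tag{6}$$

*where $\binom ab=0$ if $a<b$. As $n\to\infty$, one has $\kappa(n,p)\sim n^{2p-1}/(2p-1)!!$ for fixed $p$, and $\kappa(n,p)=n^{(1+o(1))n}$ for $n=2p$.*

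*Proof.* Join consecutive elements $i<k$ of each $T_a$ by an arc, labelled with the element $j$ of $J_a$ between them. Configurations then correspond bijectively to sets $J$ with $p-|J|$ labelled arcs $i<j<k$, where $j\in J$, $i,k\notin J$, the left ends are distinct, and the right ends are distinct.

If $\lambda_j$ has multiplicity $m_j>0$ as a Ritz value of $U$, then $m_j-1$ arcs have label $j$. Choose their left ends in increasing order of $j$. At step $j$ there are $j-1-\sum_{i<j}m_i$ indices available. Choose the right ends likewise in decreasing order. Matching the ends and choosing signs gives (6).

For fixed $p$, there are $O(n^{p+q})$ configurations with $q$ arcs, and $q\le p-1$. Those with $q=p-1$ contribute $2^{p-1}(p-1)!\binom n{2p-1}$ subspaces. This gives the first estimate.

For $n=2p$, the sum has at most $2^{n+p}$ terms, each at most $(2n^2)^p$. Conversely, fix $k$ and put $h=\lfloor p/2\rfloor$. Take $m_j=k$ for $j=h+1,h+1+k,\dots$ until the total is $p$, the last entry possibly being smaller. All upper binomial arguments are at least $h$. For $h\ge k$, this term is therefore at least $(h/k)^{2(p-\lceil p/k\rceil)}=n^{(1-1/k+o(1))n}$. As $k$ is arbitrary, the second estimate follows. $\square$

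## 3 A lower bound on the Grassmann manifold

The next lemma is a variant of the sign-change argument for real eigenvectors along loops [HL63].

**Lemma 3.1** *Let $\gamma\in\Gamma$. Let $Y_\theta$, $0\le\theta\le\pi$, be a continuous path of orthonormal bases of one subspace $U$, with $Y_\pi=\gamma Y_0$ and $\|\operatorname{off}B(Y_\theta)\|_2\le\delta$. If $c\in\mathbb R$ is at distance more than $\delta$ from the Ritz values of $U$, then $U\cap\ker(\gamma+I)$ has an even number of Ritz values above $c$.*

*Proof.* By Weyl's inequality, $c$ is not an eigenvalue of $B(Y_\theta)-\tau\operatorname{off}B(Y_\theta)$ for any $\tau\in[0,1]$. Moreover $B(Y_\pi)=B(Y_0)$. The spectral subspaces of these matrices for $(c,\infty)$ thus form a vector bundle over a cylinder. At $\tau=1$ the fiber is a constant coordinate subspace, so the bundle is orientable.

At $\tau=0$ the fiber is $Y_\theta^TU_c$, where $U_c$ is the sum of the Ritz spaces with values above $c$. If $(u_i)$ is a basis of $U_c$, the frame $(Y_\theta^Tu_i)$ starts at $(Y_0^Tu_i)$ and returns as $(Y_0^T\gamma u_i)$. Hence $\det(\gamma|_{U_c})>0$. Since $\gamma$ commutes with $A$ and $P$, this is the assertion. $\square$

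**Theorem 3.2** *Let $F$ be admissible.*

*(i) If $\delta_F\equiv0$, every pinned subspace is an equilibrium of the induced flow.*

*(ii) If every trajectory of the induced flow converges and $\liminf_{t\to\infty}\delta_F(t)\le g/(4p)$, the induced flow has at least $\kappa(n,p)$ equilibria.*

*Proof.* Let $U$ be pinned and let $U(t)$ be its trajectory. By (A1) and (A3), every $\gamma\in\Gamma$ that fixes $U$ fixes $U(t)$. So $U(t)$ splits along the partition of $\{1,\dots,n\}$ into the $T_a$ and singletons. The dimensions of the summands are continuous in $t$, whence

$$U(t)=E_J\oplus H_1(t)\oplus\dots\oplus H_r(t),$$

with $H_a(t)$ a hyperplane of $E_{T_a}$.

Fix $a$ and let $\gamma=\gamma_{T_a\cup J_a}$. For $j\in J_a$, let $u_j\in H_a$ be a unit Ritz vector with Ritz value $\lambda_j$. Complete the vectors $v_j,u_j$, $j\in J_a$, to a Ritz basis $Y_0$ of $U$, and rotate each pair $(v_j,u_j)$ in its plane by the angle $\theta$. The members of a pair have the same Ritz value. We thus obtain a path $Y_\theta$ in $\mathcal R$ with $Y_\pi=\gamma Y_0$.

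Suppose that $\delta_F(t)\le\delta<g/(4(p-1))$. Lemma 3.1 applies to the path $\varphi_tY_\theta$, and

$$U(t)\cap\ker(\gamma+I)=E_{J_a}\oplus H_a(t).$$

Consider the union of the intervals $[\mu-\delta,\mu+\delta]$ over the Ritz values $\mu$ of $U(t)$. By the lemma, each of its components contains an even number of the $2|J_a|$ Ritz values of $E_{J_a}\oplus H_a(t)$.

Two Ritz values in one component differ by at most $2(p-1)\delta<g/2$. The numbers $\lambda_j$, $j\in J_a$, therefore lie in distinct components, and each of these components contains exactly one Ritz value of $H_a(t)$. Consequently the Ritz values of $H_a(t)$ can be labelled $\mu_j$, $j\in J_a$, so that

$$|\mu_j-\lambda_j|\le2(p-1)\delta<g/2. \tag{7}$$

For (i), take $\delta=0$. Then $U(t)$ is pinned for all $t$, and it is constant because the pinned subspaces form a finite set.

For (ii), choose $g/(4p)<\delta<g/(4(p-1))$. Then (7) holds at arbitrarily large times, so it holds for the limit $U(\infty)$, which is an equilibrium. In particular, the Ritz values of $H_a(\infty)$ avoid $\{\lambda_i:i\in T_a\}$, and its normal has full support. So $U(\infty)$ determines $J$ and the $T_a$, and by (7) also the $J_a$. Its $\Gamma$-orbit consists of $2^{p-|J|}$ equilibria, and different configurations give disjoint orbits. Summing over configurations proves (ii). $\square$

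With $W$ as in (2), every subspace trajectory converges [Abs04, Lemma 3.2], and there are $\binom np<\kappa(n,p)$ equilibria. Hence $\liminf\delta_F(t)>g/(4p)$ for every admissible choice of $S$ and $\Omega$, however large the gain in $\Omega$.

## 4 Flows that preserve Ritz bases

A tangent vector to $\mathrm{St}$ has the form $\dot Y=W+Y\Omega$ with $Y^TW=0$ and $\Omega$ skew-symmetric. For symmetric $K$,

$$\dot B=R^TW+W^TR+[B,\Omega],\qquad \langle K,\dot B\rangle=2\langle RK,W\rangle+\langle[B,K],\Omega\rangle. \tag{8}$$

Call a smooth field $X$ on $\mathrm{St}$ *compatible* if $X(\gamma YQ)=\gamma X(Y)Q$ for all $\gamma\in\Gamma$ and $Q\in O_p$, and if at every point $\dot B$ is a polynomial in $B$. Compatible fields induce subspace flows. They can be added, and multiplied by smooth $\Gamma$-invariant functions of the span.

The symmetric matrices with a given ordered list of eigenvalue multiplicities form a submanifold [Arn72]. Its normal space $\mathcal N_B$ at $B$ consists of the symmetric $K$ that commute with $B$ and have trace zero on each eigenspace of $B$. The trace conditions are equivalent to $\operatorname{tr}(KB^k)=0$ for $0\le k<p$.

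**Lemma 4.1** *If $K\in\mathcal N_B$ and $RK=0$, then $K=0$.*

*Proof.* If $Bx=\mu x$ and $Rx=0$, then $AYx=\mu Yx$. The spectrum of $A$ is simple, so $K$ has rank at most one on each eigenspace of $B$. Being symmetric with trace zero there, it vanishes. $\square$

By (8) and Lemma 4.1, the map $Y\mapsto B$ is transversal to the submanifolds just described. So the subspaces with given Ritz multiplicities form submanifolds of $\mathrm{Grass}(p,n)$, which we call *strata*.

The map is also transversal to the diagonal matrices, because a symmetric $K$ with zero diagonal that commutes with a diagonal $B$ lies in $\mathcal N_B$. Thus $\mathcal R$ is a compact submanifold. Compatible fields are tangent to it and therefore preserve it.

For a smooth function $f$ on $\mathrm{Grass}(p,n)$, define $G$ by $Y^TG=0$ and $\dot f=2\langle G,W\rangle$. For $f=\operatorname{tr}(CP)$ with $C$ symmetric, one has $G=\Pi CY$. Following stratified Morse theory [GM88], call $U$ *$f$-critical* if it is a critical point of $f$ restricted to the stratum of $U$. By (8), this means that $G=RK$ for some $K\in\mathcal N_B$.

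The next construction is in the spirit of the quasi-projections of [DG06]. Let $K$ be the symmetric solution of

$$R^TRK+KR^TR+[B,[B,K]]+\sum_{k=0}^{p-1}\operatorname{tr}(KB^k)B^k=R^TG+G^TR, \tag{9}$$

and put

$$X_f(Y)=G-RK-Y[B,K]. \tag{10}$$

**Lemma 4.2** *Let $f$ be smooth and $\Gamma$-invariant. Then $X_f$ is well defined and compatible. It vanishes over the $f$-critical subspaces, and $\dot f>0$ elsewhere.*

*Proof.* The inner product of the left side of (9) with $K$ is

$$2\|RK\|^2+\|[B,K]\|^2+\sum_k\operatorname{tr}(KB^k)^2 .$$

By Lemma 4.1 this is positive for $K\ne0$. So (9) has a unique solution, which is smooth and equivariant. From (8) we get $\dot B=\sum_k\operatorname{tr}(KB^k)B^k$. With $W=G-RK$,

$$\dot f=2\|W\|^2+\langle K,R^TW+W^TR\rangle=2\|W\|^2+\|[B,K]\|^2+\sum_k\operatorname{tr}(KB^k)^2 .$$

If this vanishes, then $G=RK$ with $K\in\mathcal N_B$. Conversely, such a $K$ solves (9) and gives $X_f=0$. $\square$

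It remains to find an $f$ whose critical subspaces are only the pinned ones. We will perturb $f_0=\operatorname{tr}(AP)$, for which $G=R$. Strata need not be compact, so we first keep critical points away from their boundaries.

**Lemma 4.3** *If $U$ is $f$-critical and $\|G-R\|_2\le g/6$ at $U$, then distinct Ritz values of $U$ differ by more than $g/2$.*

*Proof.* Write $G=RK$ with $K\in\mathcal N_B$. On the eigenspace of $B$ for $\mu$, the eigenvalues of $I-K$ have mean $1$. Choose there a unit eigenvector $x$ of $I-K$ with eigenvalue $h\ge1$. Then $hRx=(R-G)x$, so $\|(A-\mu)Yx\|\le g/6$.

Two distinct Ritz values $\mu,\mu'$ give two such vectors $Yx$, and these are orthogonal. On their span, $A-(\mu+\mu')/2$ has norm at most $\eta=|\mu-\mu'|/2+\sqrt2g/6$. By the minimax principle, $A$ has two eigenvalues within $\eta$ of $(\mu+\mu')/2$. Hence $g\le2\eta$, and $|\mu-\mu'|\ge(1-\sqrt2/3)g>g/2$. $\square$

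Let $D$ be an index set and $\sigma$ a multiset of at most $p$ eigenvalues $\lambda_j$ with $j\notin D$. Denote by $M(D,\sigma)$ the set of subspaces of $E_D$ with Ritz values $\sigma$. These subspaces contain no eigenvector of $A$, so $RK=0$ and $[B,K]=0$ imply $K=0$. By (8), $M(D,\sigma)$ is a compact manifold, possibly empty.

Recall that a function is *Morse–Bott* if its critical set is a disjoint union of submanifolds whose tangent spaces are the kernels of the Hessian.

**Lemma 4.4** *(i) The function $f_0$ is Morse–Bott on every stratum. Its critical manifolds are the sets $E_J\oplus M(J^c,\sigma)$, where $\sigma$ consists of $p-|J|$ numbers from $\{\lambda_j:j\in J\}$.*

*(ii) For $k\in D$, the function $P_{kk}$ is Morse–Bott on $M(D,\sigma)$. Its critical manifolds are the sets $H\oplus M(D\setminus T,\sigma\setminus\sigma_H)$, where $k\in T\subseteq D$ and $H$ is a hyperplane of $E_T$ with Ritz values $\sigma_H\subseteq\sigma$. The case $T=\{k\}$, $H=0$ is included.*

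*Proof.* Both functions have the form $\operatorname{tr}(CP)$, with $C=A$ or $C=v_kv_k^T$. In (ii) we work inside $E_D$. Up to a factor, the constrained gradient is $G-RK$. The Lagrange multiplier $K$ commutes with $B$ and, by transversality, depends smoothly on the point. Put $L=YKY^T$. Then

$$[C,P]-[A,L]=(G-RK)Y^T-Y(G-RK)^T .$$

At a critical point, therefore,

$$[A,L]=[C,P],\qquad \Pi L=0. \tag{11}$$

Along a vector in the kernel of the Hessian, the differentiated equations (11) hold as well.

We shall also use the following observation. If a function invariant under a finite group is locally constant on the fixed set, then it is critical there, since its gradient is tangent to the fixed set.

(i) By (11), $P-L=\sum_jh_jv_jv_j^T$, with $h_j=0$ unless $v_j\in U$. Since $K\in\mathcal N_B$, the trace of $P-L$ on each Ritz space equals the dimension of that space. So each Ritz space contains exactly one $v_j$. Writing $m_j$ for its dimension, we have

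$$P-L=\sum_{j\in J}m_jv_jv_j^T,\qquad J=\{j:v_j\in U\}. \tag{12}$$

Thus $U$ has the stated form.

Near any $U$ of that form, the subspaces of the stratum fixed by all $\gamma_{\{j\}}$, $j\in J$, are those containing $E_J$. They have the same Ritz values as $U$. Hence the stated set coincides locally with this fixed set, and it is critical.

Along a kernel vector, $\dot P-\dot L$ is diagonal. Differentiating $\Pi(P-L)=0$ and applying the result to $v_j$, $j\in J$, gives $m_j\dot\Pi v_j=0$. So the vector is fixed by all these $\gamma_{\{j\}}$, and it is tangent to the critical manifold.

(ii) For $i\ne k$, the first equation in (11) reads

$$Lv_i=L_{ii}v_i+\frac{\Pi_{ik}}{\lambda_i-\lambda_k}\,v_k. \tag{13}$$

No $\Pi v_i$ vanishes. Let $z=\Pi v_k$, and let $T$ be its support, which contains $k$ because $z_k=\|z\|^2$. Applying $\Pi$ to (13) gives

$$L_{ii}\Pi v_i+\frac{z_i}{\lambda_i-\lambda_k}\,z=0 .$$

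For $i\notin T$ we get $Lv_i=0$. For $i\in T\setminus\{k\}$ we get $L_{ii}\ne0$ and $\Pi v_i\in\mathbb Rz$. Hence $\Pi E_T=\mathbb Rz\subseteq E_T$, and $U=H\oplus U'$ with $H=z^\perp\cap E_T$ and $U'\subseteq E_{D\setminus T}$. The vectors $Lv_i$, $i\in T\setminus\{k\}$, are independent and lie in $H$, so they span $H$.

By (4), only finitely many hyperplanes $H$ are possible. Each stated set therefore coincides locally with the fixed set of $\gamma_T$. As $P_{kk}$ is constant on it, it is critical.

The kernel of the Hessian is $\gamma_T$-invariant, and its even part is the tangent space of the fixed set. Let $\dot\Pi$ be an odd kernel vector, so that it exchanges $E_T$ and $E_{D\setminus T}$. We have

$$\dot\Pi Lv_i+\Pi\dot Lv_i=0,\qquad \dot Lv_i=\dot L_{ii}v_i+\frac{\dot\Pi_{ik}}{\lambda_i-\lambda_k}v_k\qquad(i\ne k).$$

For $i\in T\setminus\{k\}$, the two terms of the first equation lie in $E_{D\setminus T}$ and $E_T$ respectively. Hence $\dot\Pi H=0$. For $i\notin T$, its $E_T$-component gives $\dot\Pi_{ik}z=0$. Hence $\dot\Pi v_k=0$. So $\dot\Pi$ vanishes on $E_T=H\oplus\mathbb Rv_k$. Being symmetric and odd, it is zero. $\square$

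**Lemma 4.5** *There is a matrix $C=\sum_ic_iv_iv_i^T$ such that, for all small $\varepsilon>0$, the function $f=\operatorname{tr}((A+\varepsilon C)P)$ has exactly the pinned subspaces as its $f$-critical subspaces.*

*Proof.* We use a standard perturbation fact. Let $h$ be Morse–Bott with compact critical set $\mathcal C$, let $h'$ be smooth with $h'|_{\mathcal C}$ Morse, and fix a compact neighbourhood of $\mathcal C$. For small $\varepsilon>0$, the critical points of $h+\varepsilon h'$ in this neighbourhood are nondegenerate and in bijection with those of $h'|_{\mathcal C}$. Indeed, solving the normal equations by the implicit function theorem leaves, on each component of $\mathcal C$, a constant plus $\varepsilon(h'|_{\mathcal C}+O(\varepsilon))$, with the error measured in $C^2$.

Call an element of $M(D,\sigma)$ *split* if it is a direct sum of hyperplanes of spaces $E_T$, where $T$ runs through a partition of $D$. We choose $c_n,c_{n-1},\dots,c_1$ in turn so that the following holds once $c_k$ is chosen. For all $D\subseteq\{k,\dots,n\}$ and all $\sigma$, the function $\sum_{i\in D}c_iP_{ii}$ is Morse on $M(D,\sigma)$, with as many critical points as there are split elements.

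This is trivial for $D=\emptyset$. At step $k$, only sets $D\ni k$ need attention. Apply the perturbation fact with $h=P_{kk}$, $h'=\sum_{i>k}c_iP_{ii}$ and $\varepsilon=1/c_k$. On each critical manifold of Lemma 4.4(ii), $h'$ is a constant plus the function already treated on $M(D\setminus T,\sigma\setminus\sigma_H)$. The counts agree, as one sees by sorting split elements according to the summand $H$ with $k\in T$. There are finitely many pairs $(D,\sigma)$, so any large enough $c_k$ works.

For small $\varepsilon$, Lemma 4.3 confines the $f$-critical points of each stratum to the compact set on which distinct Ritz values differ by at least $g/2$. This set is a neighbourhood of the critical set of $f_0$ in the stratum. By Lemma 4.4(i) and the perturbation fact, there are as many $f$-critical subspaces as there are subspaces $E_J\oplus U'$ in Lemma 4.4(i) with $U'$ split. The latter are the $\kappa(n,p)$ pinned subspaces.

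Finally, Theorem 3.2(i) applies to the extension (3) of $X_f$. By Lemma 4.2, every pinned subspace is therefore $f$-critical. The two sets have the same size, so they coincide. $\square$

For this $f$, the field (10) is rational in $Y$ and already attains the bound of Theorem 3.2.

## 5 An optimal PCA flow

The additional equilibria need not be hyperbolic. To ensure that they attract only a null set, we modify the flow near them.

For the other equilibria we use a consequence of the center-stable manifold theorem [Shu87]: if the linearization at an equilibrium has an eigenvalue with positive real part, then the points converging to that equilibrium form a null set.

**Lemma 5.1** *There is a compatible field $X$ that vanishes over the pinned subspaces and whose induced flow has no other equilibria. Every induced trajectory converges, and almost every one converges to $\operatorname{span}(V)$.*

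*Proof.* **Coordinates.** Let $U_*$ be pinned but not an eigenspace. Let $U_{*j}\ni v_j$, $j\in J$, be its Ritz spaces, of dimensions $m_j$. For $U$ near $U_*$, let $U_j$ be the sum of the Ritz spaces with values near $\lambda_j$. Let $\Phi_j:U_{*j}\to U_j$ be the isometric polar factor of the orthogonal projection. Write

$$B_j=\Phi_j^TA\Phi_j=\beta_jI-Z_j,\qquad \operatorname{tr}Z_j=0 .$$

After identifying $U_*$ isometrically with $\mathbb R^p$, the map $\Phi=\bigoplus\Phi_j$ is an orthonormal basis of $U$ with $B(\Phi)=\bigoplus B_j$.

At $U_*$, formula (8) gives $\langle K,\dot Z\rangle=-2\langle RK,W\rangle$ for $K\in\mathcal N_B$. By Lemma 4.1, $Z=(Z_j)$ is a submersion there. Its zero set is locally the stratum of $U_*$. Let $s$ be the orthogonal projection of $P-P_*$ onto the tangent space of that stratum. Then $(s,Z)$ is a chart centred at $U_*$, and these charts are equivariant under $\Gamma$, which acts on them isometrically. By (12), the differential of $f_0$ at $U_*$ is

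$$\ell(Z)=\sum_{j\in J}m_j\,v_j^TZ_jv_j .$$

**The function.** Take $f$ from Lemma 4.5 and put $e=f(s,0)+\ell(Z)-f(s,Z)$. On the ball of radius $\rho$, one has $de=O(\varepsilon+\rho)$ and $e=O(\rho(\varepsilon+\rho))$, with constants independent of $\varepsilon$ and $\rho$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1/2]$ and supported in $[0,1)$. In each such ball replace $f$ by

$$\tilde f=f+\chi(\|(s,Z)\|/\rho)\,e .$$

Then $\tilde f$ is $\Gamma$-invariant and $d(\tilde f-f_0)=O(\varepsilon+\rho)$.

Fix $\varepsilon$ and $\rho$ so small that:

- the balls are disjoint and contain no pinned subspaces other than their centres;
- the eigenvalues of each $B_j$ differ by less than $g/2$ in the balls;
- Lemma 4.3 applies to $\tilde f$;
- the numbers $a_i=\lambda_i+\varepsilon c_i$ are strictly decreasing.

An $\tilde f$-critical point in a ball must then have $Z=0$, and $\tilde f=f$ on $\{Z=0\}$. So the $\tilde f$-critical subspaces are still exactly the pinned ones.

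**The field.** On $U_{*j}$, put $C_j=v_jv_j^T$ and $\Xi_j=[Z_j,C_j]$, and let $Z_j^\circ$ be the traceless part of $Z_j^2$. In the ball of radius $\rho/2$ consider

$$\dot s=\nabla_sf(s,0),\qquad \dot Z_j=[Z_j,\Xi_j]+\langle C_j,Z_j\rangle Z_j+\langle C_j,Z_j^\circ\rangle Z_j^\circ. \tag{14}$$

Lift (14) to the bases $Y=\Phi Q$, $Q\in O_p$, by $\dot Q=-(\bigoplus\Xi_j)Q$. The commutator terms in $\dot B$ cancel, and $Q\dot BQ^T$ is a direct sum of polynomials in the $B_j$. These blocks have disjoint spectra, so $\dot B$ is a polynomial in $B$. The lift $X_*$ is therefore compatible where it is defined, and it vanishes over $U_*$.

Along (14),

$$\frac d{dt}\langle C_j,Z_j\rangle=\|\Xi_j\|^2+\langle C_j,Z_j\rangle^2+\langle C_j,Z_j^\circ\rangle^2 . \tag{15}$$

If the first two terms vanish, then $Z_jv_j=0$ and the third equals $\|Z_j\|^4/m_j^2$. So (15) is positive unless $Z_j=0$. Since $\tilde f=f(s,0)+\ell(Z)$ in this ball, the derivative of $\tilde f$ along $X_*$ is positive except over $U_*$.

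Let $0\le\psi\le1$ be smooth and $\Gamma$-invariant, supported in the balls of radius $\rho/2$ and equal to $1$ near their centres. Set

$$X=\psi X_*+(1-\psi)X_{\tilde f}.$$

This compatible field vanishes over the finitely many pinned subspaces and strictly increases $\tilde f$ elsewhere. Hence each induced trajectory converges to a pinned subspace.

**The limits.** Near an eigenspace $E_J$ we have $X=X_f$. Both $R$ and $G$ vanish at $E_J$, so by (9) the term $RK$ vanishes to third order. The linearized subspace flow is thus that of $W=\Pi(A+\varepsilon C)Y$, with eigenvalues $a_i-a_j$ for $i\notin J$, $j\in J$. One of these is positive unless $E_J=\operatorname{span}(V)$.

Now let a trajectory converge to a centre $U_*$. Choose $j$ with $m_j\ge2$, and drop the subscript from $Z_j$, $v_j$, $\Xi_j$ and $m_j$. For $t\ge t_0$ the trajectory obeys (14). We claim that $v$ is not a cyclic vector of $Z(t)$ at any such time.

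Suppose that it is, at some time. Then the largest eigenvalue $\zeta$ of $Z$ is simple, and its unit eigenvector $u$ has $v^Tu\ne0$. By (14), eigenvectors are transported by $\dot u=-\Xi u$. All eigenvalues obey one scalar differential equation, so they keep their order. Therefore

$$\frac d{dt}(v^Tu)=(\zeta-v^TZv)\,v^Tu .$$

By (15), $v^TZv$ increases to $0$, so it is nonpositive. Since $Z$ is traceless, $\zeta\ge\|Z\|/m$. Also $\|\dot Z\|=O(\|Z\|^2)$, so $1/\|Z\|$ grows at most linearly and $\int^\infty\|Z\|\,dt=\infty$. It follows that $|v^Tu|\to\infty$, which is impossible. This proves the claim.

The matrices for which $v$ is not cyclic form a proper algebraic subset of the traceless symmetric matrices. Every trajectory converging to $U_*$ thus lies in a fixed null set at some integer time. The flow consists of diffeomorphisms, so the initial points of these trajectories form a null set. $\square$

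We now add the double bracket term of (2), which does not affect the span:

$$\dot Y=X(Y)+Y[B,N],\qquad Y\in\mathrm{St}. \tag{16}$$

**Lemma 5.2** *Let $X$ be any smooth field on $\mathrm{St}$. If the span of a solution of (16) converges to a subspace over which $X$ vanishes, then $\operatorname{off}B\to0$.*

*Proof.* The $\omega$-limit set lies in the compact set $\mathcal F$ of orthonormal bases of the limit subspace. On $\mathcal F$, the function $h=\operatorname{tr}(NB)$ satisfies $\dot h=\|[B,N]\|^2$. This vanishes only where $B$ is diagonal, and at those points $h$ takes finitely many values.

If $c$ is any other value, then by compactness $h(t)=c$ implies $\dot h(t)>0$ for large $t$. So $c$ cannot lie strictly between $\liminf h(t)$ and $\limsup h(t)$, and $h(t)$ converges. Thus $h$ is constant on the $\omega$-limit set. That set is invariant, so $\dot h=0$ and $B$ is diagonal on it. $\square$

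The main result can now be assembled.

**Theorem 5.3** *Let $A$ be a real symmetric $n\times n$ matrix with simple spectrum and least eigenvalue gap $g$. Let $2\le p\le n-1$, and let $\kappa(n,p)$ be given by (6).*

*(i) Every admissible field $F$ with $\delta_F\equiv0$ has at least $\kappa(n,p)$ equilibria on $\mathrm{Grass}(p,n)$. If all its subspace trajectories converge, the hypothesis $\delta_F\equiv0$ can be weakened to $\liminf_{t\to\infty}\delta_F(t)\le g/(4p)$.*

*Moreover, there is a $C^\infty$ admissible field $F$, with $S=I-Y^TY$ in (1), that has the following properties.*

*(ii) It satisfies $\delta_F\equiv0$ and has exactly $\kappa(n,p)$ equilibria on $\mathrm{Grass}(p,n)$.*

*(iii) For every full-rank initial condition, $Y^TY\to I$, $\operatorname{span}(Y)$ converges, and $\operatorname{off}(Y^TAY)\to0$.*

*(iv) For almost every initial condition, $Y$ converges to a matrix $V\operatorname{diag}(\pm1,\dots,\pm1)$.*

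*Proof.* Part (i) is Theorem 3.2. Take $X$ from Lemma 5.1, and let $F$ be the extension (3) of (16). The field $X$ is tangent to $\mathcal R$, and $[B,N]=0$ on $\mathcal R$. With Lemma 5.1, this gives (ii). Part (iii) follows from (3) and Lemmas 5.1 and 5.2.

For (iv), it suffices by (3) to work on $\mathrm{St}$. Almost every span converges to $\operatorname{span}(V)$, which has finitely many Ritz bases. The $\omega$-limit set is connected, so by Lemma 5.2 the solution converges to one of them. Let $B=\operatorname{diag}(b_1,\dots,b_p)$ there.

If $b_i<b_k$ for some $i<k$, then the infinitesimal rotation of columns $i$ and $k$ is an eigenvector of the linearization of (16), with eigenvalue $(k-i)(b_k-b_i)>0$. Such a limit attracts only a null set. The remaining limits are the matrices $V\operatorname{diag}(\pm1,\dots,\pm1)$. $\square$

The maximum over $\mathcal R$ in the definition of $\delta_F$ is essential in (i). Lemma 5.2 with $X=\Pi AY$ shows that each individual orthonormal solution of (1)–(2) approaches diagonal form, although that flow has only $\binom np$ equilibrium subspaces.

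## 6 Conclusion

For simple spectrum and $2\le p\le n-1$, the third goal of [Abs04], the diagonal form of $Y^TAY$ for orthonormal $Y$, can be made permanent without giving up the two quotient flows or PCA. Among admissible flows, the price is exactly $\kappa(n,p)-\binom np$ equilibrium subspaces that are not eigenspaces of $A$. The optimal flow is built from the spectral data of $A$. Its role is to show that the lower bound is exact, and it is not proposed as a numerical method.
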